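# THE MAXIMUM RANGE OF A GLIDING PROJECTILE UP TO A BOUNDED ERROR, AND THE COST OF USING FINITELY MANY SWITCHES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a point-mass glider that is steered by its angle of attack, in uniform still air, until it first touches flat ground. The drag polar is smooth, even and strongly convex, and its best lift-to-drag ratio $\mu\ge1$ is attained strictly inside symmetric control bounds. The launch is upward, at no less than twice the minimum-drag speed. We give an explicit formula for the supremum of the range over all measurable controls. In the natural unit of length, its error is bounded independently of $\mu$ and of the launch height, speed and angle. The best controls with $p\ge3$ constant pieces and free switching times lose at most $C(1+\mu/p)$, however long the flight. When $p\to\infty$ and $\mu/p\to\infty$, this loss is asymptotic to $\Gamma^2\mu/p$, with $\Gamma$ explicit. We also prove that no optimal control exists when $\mu$ is sufficiently large.

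**Key words:** *free terminal time, maximum range, global optimality, control parameterization*

**Mathematics Subject Classification:** *49J15, 49M25, 70Q05*

## 1 Introduction

This paper concerns an unpowered projectile that is launched upward and then steered until it touches the ground. We ask how far it can fly, and how many changes in its angle of attack are needed to come close to that distance.

The problem was treated numerically in [13], and it is the motivating example of Lin, Loxton, Teo and Wu [8]; see also [9]. In [8], the control is replaced by a step function whose heights and switching times are optimized. Four free pieces are found to outperform twenty-five fixed ones. The computation is local and is sensitive to the initial guess, so it gives no upper bound on the range. The accompanying convergence theorem gives no rate, and it assumes that an optimal control exists.

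Flight mechanics offers an approximate picture. Quasi-steady and energy-state models [2, 10] and singular perturbation arguments [5, 11] suggest a long glide at the best lift-to-drag ratio, with manoeuvres at both ends. These arguments simplify the dynamics or rest on necessary conditions. They do not exclude flights that gain distance by oscillating, looping or nearly stopping. For step controls with free switching times, a sharp error of order $p^{-2}$ is known for bilinear systems near a smooth, interior, coercive minimizer [3]. That theory does not cover the glider.

We work with the full dynamics and with all measurable controls. Our hypotheses, Assumptions 2.1 and 2.2, require a smooth, even, strongly convex drag polar and a sufficiently fast upward launch. Let $R$ be the supremum of the range, and let $R_p$ be the supremum over controls with $p$ pieces. We prove the following.

1. An explicit quantity $\widehat R$ satisfies $|R-\widehat R|\le C$, uniformly in the lift-to-drag ratio $\mu$ and the launch data (Theorem 5.1).
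2. For $p\ge3$, we have $c\mu/p-C\le R-R_p\le C(1+\mu/p)$. If $p\to\infty$ and $\mu/p\to\infty$, then $R-R_p\sim\Gamma^2\mu/p$ (Theorems 5.3 and 5.4).
3. For all sufficiently large $\mu$, the supremum $R$ is not attained (Theorem 5.5).

For the parabolic polar of [8], in the units of Section 2,

$$
\begin{aligned}
\widehat R={}&\mu h_0+\mu^2\ln\Big(1+\frac{w_0}{\mu}\Big)+\mu\big(\sqrt{1+\mu^2}-\mu\big)\ln w_0\\
&-\frac{4\sqrt2\,\mu w_0}{\mu+w_0}\Big[1-\cos\Big(\frac\pi4-\frac{\gamma_0}2\Big)\Big]-\frac\mu2\Big[1+\ln\frac{1+\bar u^{-2}}2\Big].
\end{aligned}\tag{1.1}
$$

Here $h_0$, $w_0$ and $\gamma_0$ are the height, kinetic energy and path angle at launch, and $\bar u$ is the control bound. We know of no earlier matching global bounds for this problem.

The upper bound uses verification functions in the sense of Krotov [6]. We keep their remainders, as in the dissipativity approach to turnpikes [4]. The lower bound uses the constant-control flights of Zhukovskii and Lanchester [1, 7] and a nonlinear form of Smith's half-period, or posicast, step [12].

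## 2 Problem Statement

Write the velocity as the complex number $V=v\exp(i\gamma)$. The distance $x$ and the height $h$ satisfy

$$
\dot x+i\dot h=V,\qquad \dot V=-i+\big(iu-\epsilon d(u)\big)|V|V, \tag{2.1}
$$

with $x(0)=0$, $h(0)=h_0$ and $V(0)=v_0\exp(i\gamma_0)$. Here $u$ is the lift coefficient, $\epsilon d(u)$ is the drag coefficient, and $\epsilon:=1/\mu$. An *admissible control* is a measurable function with $|u|\le\bar u$.

**Assumption 2.1.** We have $\bar u>1$. The function $d\in C^\infty[-\bar u,\bar u]$ is even, $d''>0$, and $d(1)=d'(1)=1$.

**Assumption 2.2.** We have $\mu\ge1$, $h_0\ge0$, $v_0\ge2$ and $0<\gamma_0\le\pi/2$.

Both assumptions are in force throughout. The conditions at $u=1$ fix the units: the best lift-to-drag ratio is $\mu$, and level flight has least drag at speed $1$. The polar in [8] is $d(u)=(1+u^2)/2$.

Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, **depend only on $d$ and $\bar u$**.

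Put $w:=v^2/2$ and $E:=h+w$. Except on $d$, a prime denotes differentiation with respect to arc length $s$. Where $v>0$,

$$
x'=\cos\gamma,\quad h'=\sin\gamma,\quad E'=-2\epsilon w\,d(u),\quad \gamma'=u-\frac{\cos\gamma}{2w}. \tag{2.2}
$$

Zeros of $V$ are isolated, because $\dot V$ is close to $-i$ near them. The functions that we differentiate at low speed are continuous at $V=0$, so our inequalities can be integrated across these zeros.

Let $T$ be the first positive time at which $h=0$. It is finite. Otherwise $E\ge0$ would give $\int_0^\infty v^3dt<\infty$ with $V$ Lipschitz, so that $V\to0$ and $\dot V\to-i$, which is impossible.

**Problem P.** Maximize $x(T)$ over all admissible controls.

**Problem P($p$).** Maximize $x(T)$ over admissible step controls with at most $p$ constant pieces, called *arcs*.

The two suprema are $R$ and $R_p$.

We now define $\widehat R$. Put $k:=2d(0)\in(0,2)$, $\theta:=\arctan\epsilon$ and $\phi:=\pi/2-\gamma$. The climb is described by

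$$
m(w):=\frac{w}{1+k\epsilon w},\qquad F(w):=\frac{\mu^2}{k}\ln(1+k\epsilon w)+\frac\mu k\tan\frac\theta2\,\ln w .
$$

For $w\ge2$ we have $F(w)\ge\mu m(w)$. On bounded subsets of $[2,\infty)$ we have $F(w)=\mu w+O(1)$.

The initial turn is described by

$$
\ell(u,\xi):=2d(u)-k\cos\xi,\qquad \kappa(\xi):=\inf_{0<u\le\bar u}\frac{\ell(u,\xi)}u,\qquad \Theta(\xi):=\int_0^{|\xi|}\kappa .
$$

The angle $\xi$ is taken modulo $2\pi$, in $[-\pi,\pi]$. Clearly,

$$
\ell(u,\xi)\asymp u^2+\xi^2,\qquad \kappa(\xi)\le C|\xi|,\qquad \kappa(\xi)|u|\le\ell(u,\xi). \tag{2.3}
$$

The landing involves energies $e$ between $\bar e:=1/(2\bar u)$ and $1/2$. Define

$$
U(e):=\frac1{2e},\qquad \eta(e):=\frac{U}{d(U)},\qquad b(e):=\frac{Ud'(U)}{d(U)},\qquad G(e):=\int_{\bar e}^e\eta .
$$

Since $Ud'(U)-d(U)=\int_1^Utd''(t)\,dt$, the derivative $\eta_e$ satisfies

$$
\frac{\eta_e}{\eta}=\frac{b-1}{e}\asymp\frac12-e. \tag{2.4}
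$$

Finally, set

$$
B_0:=\mu h_0+F(w_0)-m(w_0)\Theta(\phi_0),\qquad
\widehat R:=B_0-\frac\mu2+\mu G\big(\tfrac12\big),\qquad
\Gamma:=\int_{\bar e}^{1/2}\sqrt{\eta_e}\,de .
$$

## 3 An Upper Bound on the Range

We use separate verification functions for the glide, the climb and the landing. For the glide, put $\psi:=\gamma+\theta$ and

$$
Q:=1+2\epsilon\sin\psi+4\epsilon^2(1-\cos\psi),\qquad J:=\cos\psi+2\epsilon\sin\psi,\qquad W_g:=\mu(h+wQ).
$$

**Lemma 3.1.** *Along every flight,*

$$
(x+W_g)'=-2w\big(Qd(u)-Ju\big)-(1-\cos\psi)\big(2\sqrt{1+\epsilon^2}+\cos\gamma+2\epsilon\sin\gamma\big). \tag{3.1}
$$

*The right-hand side is at most $-c\,[\,w(|u|-1)^2+1-\cos\psi\,]$.*

*Proof.* By (2.2),

$$
(x+W_g)'=-2w(Qd-Ju)-\big[\mu(Q-1)\sin\gamma+(J-1)\cos\gamma\big].
$$

Let $N:=\sqrt{1+\epsilon^2}$. Then $N\sin\psi=\sin\gamma+\epsilon\cos\gamma$ and $N\cos\psi=\cos\gamma-\epsilon\sin\gamma$. The bracket equals

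$$
2N\sin^2\psi+(1-\cos\psi)(4\epsilon\sin\gamma-\cos\gamma),
$$

and factoring out $1-\cos\psi$ gives (3.1). The last factor in (3.1) is at least $2N-\sqrt{1+4\epsilon^2}\ge1/2$. Furthermore,

$$
Q-J=(1+4\epsilon^2)(1-\cos\psi),\qquad Q+J=1+4\epsilon^2+4\epsilon\sin\psi+(1-4\epsilon^2)\cos\psi, \tag{3.2}
$$

and both are nonnegative. Also $Q\ge1+4\epsilon^2-2\epsilon\sqrt{1+4\epsilon^2}\ge1/2$. Hence

$$
Qd-Ju\ge\tfrac12\big(d(u)-|u|\big)\ge c(|u|-1)^2.\qquad\square
$$

The monotonicity of $x+W_g$ uses only the fact that the magnitude of the lift is at most $\mu$ times the drag. It therefore holds for any unpowered point mass with this property in still air, whatever the density profile or drag law.

For the climb, let $w\ge4/k$ and define

$$
\beta(w):=\theta+\arcsin\frac{\cos\theta}{kw},\qquad M(w):=\frac1{k\sin\beta(w)},\qquad \xi:=\phi-\beta(w).
$$

Then $\beta$ is decreasing, $\theta<\beta\le\pi/3$, and $M$ is increasing. Let $S$ be the primitive of $\mu M/w$ with $S(4/k)=F(4/k)$.

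**Lemma 3.2.** *While $w\ge4/k$,*

$$
\big(x+\mu h+S(w)\big)'=-M\ell(u,\xi). \tag{3.3}
$$

*Moreover, $S=F+O(1)$, $m\le M\le m+C$, $1/k\le M\le\min\{w,C\mu\}$, $M\beta\asymp1$, and*

$$
|M'|\le C,\qquad |\xi'+u|\le C_0\frac{|\xi|+\beta}{w}. \tag{3.4}
$$

*Proof.* The definition of $\beta$ says that $\sin\beta-\epsilon\cos\beta=1/(kw)$. Therefore

$$
\mu-\frac{\mu M}{w}=kM\cos\beta,\qquad 1=kM\sin\beta . \tag{3.5}
$$

The left-hand side of (3.3) is $\sin\phi+(\mu-\mu M/w)\cos\phi-2Md(u)$, so (3.3) follows. The bounds $1/k\le M\le\min\{w,C\mu\}$ and $M\beta\asymp1$ follow from (3.5) and $\beta>\theta$.

Put $t:=\tan(\beta/2)$. Then (3.5) gives $M=m(1+\epsilon t)$, and so

$$
\frac{dS}{dw}=\frac{\mu m}{w}+\frac{mt}{w},\qquad mt=\frac1{k(1+\cos\beta)(1+\epsilon t)} .
$$

In particular, $0\le M-m\le C$. The last expression is Lipschitz in $\beta$, and $\beta=\theta+O(1/w)$. Thus $mt$ differs from its limit $(\mu/k)\tan(\theta/2)$ by $O(1/w)$. Integration gives $S=F+O(1)$.

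Finally, $|d\beta/dw|\le C/w^2$ and $|w'|\le Cw/m\le Cw/M$. Hence $|\beta'|\le C\beta/w$ and $|M'|\le kM^2|\beta'|\le C$. The identity $\xi'+u=\sin\phi/(2w)-\beta'$ completes the proof. □

**Lemma 3.3.** *There are constants $A_1$, $A_2$ and $\bar w\ge4/k$ such that*

$$
W_c:=\mu h+S(w)-(M-A_1)_+\Theta(\xi)-A_2/w
$$

*satisfies $(x+W_c)'\le-c(u^2+\xi^2)$ while $w\ge\bar w$.*

*Proof.* Where $M>A_1$, (2.3) and Lemma 3.2 give

$$
\big|\big((M-A_1)\Theta(\xi)\big)'\big|\le(M-A_1)\ell+C_1(\xi^2+w^{-2}),
$$

with $C_1$ independent of $A_1$. Almost everywhere on $\{M\le A_1\}$, the derivative of $(M-A_1)_+\Theta$ vanishes. Choose $A_1\ge2/k$ so large that $C_1\xi^2\le A_1\ell/2$. In both cases, (3.3) yields

$$
(x+W_c+A_2/w)'\le-\ell/k+C_1w^{-2}.
$$

Now $w'\le-\cos\phi\le-\frac12+|\xi|\le-\frac14+\xi^2$. With $A_2:=4C_1$, we obtain

$$
(x+W_c)'\le-\ell/k+4C_1\xi^2/w^2.
$$

This proves the claim for $\bar w$ large. □

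We fix $\bar w$, taking it large enough also for the proof of Lemma 4.1. The requirements there involve only constants independent of $\bar w$.

For the landing, put $Z:=2w\sin\gamma$. By (2.2),

$$
Z'=2wu\cos\gamma-1-\sin^2\gamma+2E'\sin\gamma. \tag{3.6}
$$

**Lemma 3.4.** *While $\bar e\le E\le1/2$, with $U$, $b$ and $\eta$ evaluated at $E$,*

$$
\big(x+\mu G(E)+bZ\big)'\le-\frac{\eta_e}{\eta}h-c\big[1-\cos\gamma+w(u-U)^2\big]+C|E'|. \tag{3.7}
$$

*After $E$ reaches $\bar e$, the distance $x$ increases by at most $C$.*

*Proof.* Strong convexity gives $\eta d(u)\ge U+b(|u|-U)+c(|u|-U)^2$. Also $2wU=1-h/E$ and $b\ge1$. By (3.6), the left-hand side of (3.7) is at most

$$
-\frac{b-1}{E}h-(1-\cos\gamma)-2w(|u|-u\cos\gamma)-cw(|u|-U)^2+C|E'|.
$$

When $u\ge0$, this gives (3.7) by (2.4). When $u<0$, we also use $(u-U)^2\le2(|u|-U)^2+8\bar u|u|$ and $2|u|\le|u|-u\cos\gamma+\bar u(1-\cos\gamma)$.

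Let $\lambda:=\bar u+\epsilon d(\bar u)$. While $E$ falls from $\bar e$ to $1/(2\lambda)=\bar e-O(\epsilon)$, Lemma 3.1 bounds the increase of $x$ by $C$. Afterwards,

$$
\ddot h\le-1+2\lambda(E-h)\le-2h.
$$

If the flight continued from such a time $t_0$ until $t_0+\pi$, then

$$
0\le h(t_0)+h(t_0+\pi)=\int_{t_0}^{t_0+\pi}(\ddot h+h)\sin(t-t_0)\,dt<0 .
$$

So it ends sooner, and meanwhile $v\le1$. □

Let $s_1\le s_2\le s_3$ be the first arc lengths at which $w\le\bar w$, $E\le1/2$ and $E\le\bar e$, respectively. If one of these events does not occur, we use the end of the flight instead. Put $e_*:=\min\{E(s_3),1/2\}$ and

$$
\begin{aligned}
D:={}&\int_0^{s_1}(u^2+\xi^2)\,ds+\int_{s_1}^{s_2}\big[w(|u|-1)^2+1-\cos\psi\big]ds\\
&+\int_{s_2}^{s_3}\big[w(u-U)^2+1-\cos\gamma\big]ds .
\end{aligned}
$$

**Theorem 3.5.** *There is a constant $C_*$ such that every admissible control satisfies*

$$
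x(T)+\mu G(e_*)+\int_{s_2}^{s_3}\frac{\eta_e}{\eta}\,h\,ds+cD\le\widehat R+C_*. \tag{3.8}
$$

*Proof.* Let $D_0$ be the sum of the first two integrals in $D$. We claim that

$$
x(s_2)+cD_0\le B_0-\mu/2+C. \tag{3.9}
$$

If $w_0>\bar w$, then $W_c=B_0+O(1)$ at launch, because $M=m+O(1)$ and $M\beta\le C$. If $w_0\le\bar w$, then $W_g=B_0+O(1)$ at launch. At $w=\bar w$, both $W_c$ and $W_g$ equal $\mu E+O(1)$.

Suppose that $w(s_1)\le\bar w$. Lemmas 3.3 and 3.1 give $x(s_2)+W_g(s_2)+cD_0\le B_0+C$. Since $E(s_2)\ge1/2$, $Q>0$ and $Q\ge1-2\epsilon$, we have $W_g(s_2)\ge\mu/2-1$. This gives (3.9).

Otherwise $w>\bar w$ throughout the flight, and at its end

$$
W_c\ge(\mu-C)m-C\ge\mu/2-C.
$$

The last inequality holds because $m\ge1$ when $\mu$ is large, while $m\le\mu/k$ is bounded when $\mu$ is bounded. Lemma 3.3 again gives (3.9).

If the flight ends at $s_2$, then $e_*=1/2$ and (3.9) is (3.8). If not, add the integral of (3.7) over $[s_2,s_3]$ and use the last statement of Lemma 3.4. Here $bZ$ is bounded and $\int_{s_2}^{s_3}|E'|\,ds\le1/2$. □

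## 4 Control Parameterization

We now construct step controls that nearly attain the upper bound. We begin with the climb.

**Lemma 4.1.** *For each integer $q\ge1$, there is a control with at most $Cq$ arcs that keeps $\gamma$ in $(0,\pi/2]$ and reaches a state with $w=\min\{w_0,\bar w\}$ and*

$$
x+\mu E\ge B_0-C\big(1+\mu q^{-3/2}+\sqrt{\mu/q}\big).
$$

*For $q=1$, two arcs suffice.*

*Proof.* We may assume that $w_0>\bar w$. The construction has three stages, and it stops as soon as $w=\bar w$. Since the glider is climbing, $w$ and $M$ decrease. By Lemma 3.2, it suffices to bound the *cost* $\int M\ell\,ds$ by $m(w_0)\Theta(\phi_0)$ plus the stated error.

When $0\le\phi\le\beta$, an *alignment* means applying $u=-1$ until $\xi=0$. By (3.4), $\xi'\ge1/2$ during an alignment if $\bar w$ is large. Its cost is therefore at most $CM\beta\le C$, with $M$ and $\beta$ evaluated at its start.

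*Stage 1.* If $\phi_0\le\beta(w_0)$, perform an alignment. Otherwise, proceed as follows.

For $0<\phi\le\pi/2$, the infimum defining $\kappa(\phi)$ is attained at the solution $\hat u(\phi)\in(0,1]$ of

$$
2\int_0^{\hat u}td''(t)\,dt=k(1-\cos\phi).
$$

This equation shows that $\hat u\asymp\phi$ and that $\hat u$ is increasing and Lipschitz. Let $a_j:=j\pi/(2q)$. Apply $u=\hat u(a_j)$ while $\phi\in(a_{j-1},a_j]$, and stop when $\xi=0$.

On these arcs, $-\phi'\ge u(1-C/w)$ and $0\le\xi\le\phi$. Since $M\le w$, the cost is at most

$$
\big(m(w_0)+C\big)\int_0^{\phi_0}\frac{\ell(u,\phi)}{u}\,d\phi .
$$

The minimality of $\hat u(a_j)$ at $a_j$ gives

$$
\frac{\ell(u,\phi)}u-\kappa(\phi)\le k(\cos\phi-\cos a_j)\Big(\frac1{\hat u(\phi)}-\frac1{\hat u(a_j)}\Big)\le\frac{C}{q^2\phi}.
$$

On $(0,a_1]$, the left-hand side is also at most $\kappa(a_1)\le C/q$. Its integral is thus $O(q^{-2}(1+\ln q))$. Hence Stage 1 costs at most $m(w_0)\Theta(\phi_0)+C(1+\mu q^{-3/2})$.

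*Stage 2.* Apply $u=0$ until $w\le\max\{q,\bar w\}$. The function $y:=w\sin(\phi-\theta)$ satisfies

$$
y'=\tfrac12\sin\theta-k\epsilon y-\tfrac12\cos\phi\,\sin(\phi-\theta).
$$

At $\phi=\theta$ we have $y=0$ and $y'>0$. At $\phi=\beta$ we have $y=(\cos\theta)/k$ and $y'<0$. Hence $\theta\le\phi\le\beta$ persists. It follows that $|\xi|\le C/w$ and $-w'\ge w/(2M)$. As $M^2\le C\mu^{1/2}w^{3/2}$, the cost is at most

$$
C\int_{\max\{q,\bar w\}}^\infty M^2w^{-3}\,dw\le C\sqrt{\mu/q}.
$$

For $q=1$, the construction has now ended, after at most two arcs.

*Stage 3.* Perform an alignment. Then use arcs of unit length, choosing $u$ on each to be the value of $\xi$ at its start.

As long as $|\xi|\le\beta/4$, we have $0<\phi\le5\pi/12$. So $w'\le-1/4$ and $\beta/w$ increases. Moreover, $|\xi'+u|\le2C_0\beta/w$. The value of $\xi$ at the end of an arc is the integral of $\xi'+u$ over that arc. Consequently,

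$$
|u|\le2C_0\beta/w,\qquad|\xi|\le4C_0\beta/w .
$$

If $\bar w>16C_0$, the condition $|\xi|\le\beta/4$ can therefore never fail. This stage uses $O(q)$ arcs and costs at most $C+C\int M\beta^2w^{-2}\,ds\le C$. □

We turn to the descent. For a constant control $\sigma\in[1,\bar u]$, the velocity equation has the equilibrium $V^\sigma$ given by

$$
|V^\sigma|V^\sigma=\big(\sigma+i\epsilon d(\sigma)\big)^{-1}.
$$

This is a steady descending glide, with kinetic energy $w^\sigma=1/(2\sigma)+O(\epsilon^2)$ and $\cos\gamma=2w^\sigma\sigma$. The convex function

$$
\mathcal L^\sigma(V):=\tfrac13|V|^3-|V^\sigma|\operatorname{Re}\big(\overline{V^\sigma}V\big)+\tfrac23|V^\sigma|^3
$$

has a nondegenerate minimum, equal to zero, at $V^\sigma$. Under the control $\sigma$ we have $\dot V=(i\sigma-\epsilon d(\sigma))\nabla\mathcal L^\sigma$, and so

$$
\dot{\mathcal L}^\sigma=-\epsilon d(\sigma)\,\big|\,|V|V-|V^\sigma|V^\sigma\big|^2\le-c\epsilon|V-V^\sigma|^2. \tag{4.1}
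$$

For $\epsilon=0$, the linearization at $V^\sigma$ is the real-linear map

$$
A(y_1+iy_2):=\sqrt\sigma\,(-y_2+2iy_1). \tag{4.2}
$$

It generates an oscillation of frequency $\sqrt{2\sigma}$.

**Lemma 4.2.** *There is a constant $\rho>0$ with the following property. Suppose that $\sigma,\sigma+\Delta\in[1,\bar u]$, $0<|\Delta|\le\rho$, $\epsilon\le\rho$ and $|V-V^\sigma|\le\rho|\Delta|$. Then one arc of duration at most $C$, with value between $\sigma$ and $\sigma+\Delta$, carries $V$ to $V^{\sigma+\Delta}$. Along it, $|V-V^\sigma|\le C|\Delta|$. If the arc starts at $V^\sigma$ and $\Delta>0$, then also*

$$
w\le w^\sigma+C\Delta(\Delta+\epsilon).
$$

*Proof.* Put $Y:=(V-V^\sigma)/\Delta$ and $u=\sigma+\nu\Delta$. The equation for $Y$ and the target $(V^{\sigma+\Delta}-V^\sigma)/\Delta$ extend smoothly to $\Delta=0$.

When $\Delta=\epsilon=0$, the target is $Y_*:=-\frac12\sigma^{-3/2}$, and the solution starting from zero is

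$$
Y(t)=\nu\big(I-\exp(tA)\big)Y_* .
$$

It reaches $Y_*$ for $\nu=1/2$ and $t=\pi/\sqrt{2\sigma}$. There its derivatives in $\nu$ and $t$ are $2Y_*$ and $AY_*/2$, which are linearly independent over $\mathbb R$. The implicit function theorem gives the required arc, uniformly in $\sigma$.

The displayed solution has nonpositive real part. If $Y(0)=0$, the true solution differs from it by $O(|\Delta|+\epsilon)$. This proves the last statement. □

**Lemma 4.3.** *Consider a state with $h\ge0$, $2\le w\le\bar w$ and $0<\gamma\le\pi/2$. Let $B$ be the value of $x+\mu E$ there.*

*(i) The single arc $u=1$ gives $x(T)\ge B-C\mu$.*

*(ii) There is a constant $K$ with the following property. Let $\frac12=e_0>\dots>e_n=\bar e$, and suppose that the steps $\Delta_j:=e_{j-1}-e_j$ lie in $[K\epsilon,1/K]$. Then some control with at most $2n+5$ arcs gives*

$$
x(T)\ge B-\frac\mu2+\mu\sum_{j=1}^n\eta(e_j)\Delta_j-C\Big(1+\mu\max_j\Delta_j^2\Big).
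$$

*Proof.* (i) By (4.1), $V$ stays bounded and $\int|V-V^1|^2dt\le C\mu$. The argument of $V^1$ is $-\theta$, so $v(1-\cos\psi)\le C|V-V^1|^2$. By (3.1) and (3.2), $x+W_g$ decreases by at most $C\mu$. It starts at $B+O(1)$, and $W_g\le C\mu$ on landing.

(ii) The hypothesis gives $\epsilon\le K^{-2}$, so we may take $\epsilon$ small. We first steer $V=y_1+iy_2$ to $V^1$.

If $y_1\ne1$, apply $u=\operatorname{sign}(y_1-1)$ until $y_1=1$. While $y_2>0$, the speed decreases and $v^3/3-uy_1$ has time derivative $O(\epsilon)$. Initially this quantity is at least $2/3$ if $u=1$, and at least $8/3$ if $u=-1$. Hence $v^3\ge5-O(\epsilon)$ over any bounded time on this arc.

If $u=1$, it follows that $\dot y_2\ge1/2$. If $u=-1$, it follows that $0\le y_1\le1$, $y_2\ge1$ and $\dot y_2\le-1$. In either case $y_2$ stays positive, and the arc ends within time $2\sqrt{2\bar w}$.

Next apply $u=0$ until $y_2=0$. This takes bounded time and leaves $V=V^1+O(\epsilon)$. Since $E\ge2-O(\epsilon)$, the height is now at least $3/2-O(\epsilon)$. Apply Lemma 4.2 twice, first to reach $V^{1+C\epsilon}$ for a suitable $C$, and then to return to $V^1$. These four arcs change $x+\mu E$ by $O(1)$ and end above height $1$.

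Put $H:=C_2(\epsilon+\max_j\Delta_j^2)$ and $\sigma_j:=U(e_j)$. We choose $C_2$ large and then $K$ large, so that $H<1$. Glide steadily with $u=1$ down to height $H$. This leaves $x+\mu E$ unchanged and ends with $E\le H+1/2$.

For $j=1,\dots,n$, use Lemma 4.2 to pass from $V^{\sigma_{j-1}}$ to $V^{\sigma_j}$, and then glide steadily down to height $H$. A transfer loses energy $O(\epsilon)$. By the last statement of Lemma 4.2 and the choice of $C_2$, the height $E-w$ stays positive during it. It ends at height at least $H+\Delta_j-C\epsilon\ge H$, so the construction is well defined.

The quantity $\big(x+\mu\eta(e_j)E\big)'=\cos\gamma-2w\eta(e_j)d(u)$ vanishes on the $j$th glide and is $O(\Delta_j)$ on the $j$th transfer. Step $j$ therefore covers the distance

$$
\mu\eta(e_j)\big(w^{\sigma_{j-1}}-w^{\sigma_j}\big)+O(\Delta_j)=\mu\eta(e_j)\Delta_j+O(\Delta_j).
$$

Continue the last glide to the ground and sum over $j$. □

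**Theorem 4.4.** *For $p\ge3$, we have $R_p\ge\widehat R-C(1+\mu/p)$. If $p\to\infty$ and $\mu/p\to\infty$, then $R_p\ge\widehat R-(\Gamma^2+o(1))\mu/p$, uniformly in the launch data.*

*Proof.* Lemma 4.1 with $q=1$ and Lemma 4.3(i) give $R_3\ge\widehat R-C\mu$. This proves the first claim when $\min\{p,\mu\}$ is bounded.

Otherwise, choose the $e_j$ so that $\sqrt{\eta_e}$ has integral $\Gamma/n$ over each cell. By (2.4), $c/n\le\Delta_j\le Cn^{-2/3}$. On each cell, the error of the lower Riemann sum of $\eta$ is at most $\frac12\Delta_j^2\max\eta_e$, the maximum being taken over that cell. By (2.4), this is $O(n^{-2})$ for all cells. It is $(1+o(1))\Gamma^2/(2n^2)$ for cells outside any fixed neighbourhood of $1/2$. Thus

$$
G\big(\tfrac12\big)-\sum_j\eta(e_j)\Delta_j\le\frac{\Gamma^2+o(1)}{2n},\qquad n\to\infty.
$$

For large $n\le c\mu$, Lemmas 4.1 and 4.3(ii) now give a control with at most $Cq+2n+5$ arcs and

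$$
\widehat R-x(T)\le\frac{(\Gamma^2+o(1))\mu}{2n}+C\big(1+\mu q^{-3/2}+\sqrt{\mu/q}\big).
$$

For the first claim, take $n=q=\lfloor c\min\{p,\mu\}\rfloor$ with $c$ small. For the second, fix a small $\tau>0$, take $q=\lceil\tau p\rceil$ and $n=\lfloor(p-Cq-5)/2\rfloor$, pass to the limit, and let $\tau\to0$. □

## 5 Range and Convergence Results

We can now determine the maximum range.

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, $|R-\widehat R|\le C$, where $C$ depends only on $d$ and $\bar u$.*

*Proof.* Theorem 3.5 gives the upper bound. Theorem 4.4 with $p\ge\max\{3,\mu\}$ gives the lower bound. □

Inequality (3.8) now describes every flight whose range is within a bounded distance of $R$, because all its remainder integrals must be bounded. In this integral sense, the glider climbs at the angle $\pi/2-\beta(w)$, descends at the angle $-\theta$, and finally skims the ground with $u=U(E)$. Since $\beta(w)\to\theta$ as $w\to\infty$, a very fast climb is perpendicular to the glide that follows it.

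The remaining results come from the skim. For a given control, put

$$
X:=\widehat R+C_*-x(T)=R-x(T)+O(1).
$$

Fix $\bar e<e_-<e_+<1/2$, and let $\Omega$ be the interval of arc lengths on which $e_-\le E\le e_+$. On $\Omega$, define

$$
\delta:=h+1-\cos\gamma+(u-U(E))^2 .
$$

Constants in the following lemma may also depend on $e_\pm$.

**Lemma 5.2.** *If $X<\mu G(e_-)$, then the flight continues below the energy $e_-$, and*

$$
|\Omega|\asymp\mu,\qquad\int_\Omega\delta\,ds\le CX .
$$

*If, in addition, the control is a step control whose arcs cut $\Omega$ into intervals of lengths $L_j$, then*

$$
\epsilon\sum_jL_j^2\le C(X+1). \tag{5.1}
$$

*Proof.* By (3.8), $e_*<e_-$. The bound on $\int\delta$ follows from (3.8), (2.4) and $w+h\ge e_-$. By (2.2), $\int_\Omega w\,ds\asymp\mu$. Since $e_--h\le w\le1/2$, this gives $|\Omega|\asymp\mu$.

Consider an interval $I=[s_0,s_0+L]\subset\Omega$ with $L\ge1$, on which $u=\sigma$. By (3.6) and (2.2),

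$$
Z'=2\sigma E-1+O(\delta+\epsilon),\qquad Z=(2Eh-h^2)'+O(\epsilon h).
$$

Fix a nonzero smooth function $\zeta_0\ge0$ with compact support in $(0,1)$. Put $\zeta(s):=\zeta_0((s-s_0)/L)$ and $\chi:=L\zeta'$. The function $\chi$ and its first two derivatives are bounded. Two integrations by parts therefore give $|\int_I\chi Z'|\le C\int_Ih$. Hence

$$
4\epsilon L\int_I\zeta\,\sigma w\,d(\sigma)\,ds=\int_I\chi\,(2\sigma E-1)\,ds\le C\int_I(\delta+\epsilon)\,ds .
$$

Where $\delta$ is small, $\sigma\ge1/2$ and $w\ge e_-/2$. Thus $\sigma w\,d(\sigma)\ge c-C\delta$ everywhere on $I$. Since $\epsilon L\le C$, we obtain

$$
\epsilon L^2\le C\int_I(\delta+\epsilon)\,ds.
$$

This is trivially true for $L<1$ as well. Summation gives (5.1). □

**Theorem 5.3.** *For all $p\ge3$,*

$$
c\,\frac\mu p-C\le R-R_p\le C\Big(1+\frac\mu p\Big).
$$

*Furthermore, every step control whose switching times are at least $\tau$ apart satisfies*

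$$
R-x(T)\ge c\min\{\mu,\tau\}-C .
$$

*Proof.* The upper bound follows from Theorems 4.4 and 5.1. For the lower bounds, fix $e_\pm$ in terms of $\bar u$. We may assume that $X<\mu G(e_-)$.

If $n$ arcs meet $\Omega$, then (5.1) and the Cauchy–Schwarz inequality give $X+1\ge c\mu/n$. The first lower bound follows because $n\le p$.

On $\Omega$ we have $|\dot h|\le1$ and $\ddot h\le-1+Cv$. Integration shows that $\Omega$ is traversed in time at most $2+C|\Omega|\le C\mu$. If the switching times are $\tau$ apart, then $n\le2+C\mu/\tau$, which gives the second lower bound. □

This quantifies the advantage of free switching times. For fixed $v_0$, the flight time tends to infinity with $h_0$. A grid of $p$ equal subintervals covering the flight therefore eventually loses at least $c\mu-C$, however large $p$ is. The bound for free switching times does not depend on $h_0$.

We next find the exact constant.

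**Theorem 5.4.** *If $p\to\infty$ and $\mu/p\to\infty$, then, uniformly in the launch data,*

$$
R-R_p=\big(\Gamma^2+o(1)\big)\frac\mu p .
$$

*Proof.* Only the lower bound remains. Along any such sequence, choose controls for Problem P($p$) with $x(T)\ge R_p-1$. Then $X\le C\mu/p$, so Lemma 5.2 applies.

Fix a large number $K$. Call one of the intervals into which the arcs cut $\Omega$ *good* if

$$
\frac{\mu}{Kp}\le L_j\le\frac{K\mu}{p}
$$

and the mean of $\delta$ on it is at most $K/p$. By Lemma 5.2, the other intervals have total length at most $C\mu/K$. They account for an energy loss of at most $C/K$. In what follows, $K$ and $e_\pm$ are fixed, and the error terms are uniform over good intervals.

Consider a good interval with control value $\sigma$. At some point of it, $\delta\le K/p$. There $\sigma=U(E)+o(1)$ and $V=V^\sigma+o(1)$. Near $V^\sigma$, the equality in (4.1) gives $|(\mathcal L^\sigma)'|\le C\epsilon\mathcal L^\sigma$. Since $\epsilon L_j\to0$, the value of $\mathcal L^\sigma$ is constant on the interval up to a factor $1+o(1)$.

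The quadratic part of $\mathcal L^\sigma$ at $\epsilon=0$ is conserved by (4.2). Comparison with (4.2) thus shows that, over each period,

$$
w-w^\sigma=a\big[\cos(\sqrt{2\sigma}\,t+\varphi)+o(1)\big].
$$

The phase $\varphi$ may depend on the period, but the amplitude $a=o(1)$ depends only on the interval. As $L_j\to\infty$, the mean of $w-w^\sigma$ is $o(a)$. Also $E'=-(1+o(1))\epsilon/\eta$, where $\eta$ may be evaluated at any energy on the interval.

Let $\Delta_j$ be the energy lost on the interval, and let $r_j$ be the final value of $E-w^\sigma$. Since $h=E-w$, the mean height is

$$
\bar h_j=r_j+\tfrac12\Delta_j+o(a+1/p).
$$

Positivity of $h$ during the last period gives $r_j\ge(1-o(1))a-C\epsilon$. Since $\bar h_j\le K/p$ and $\epsilon=o(1/p)$, it follows that $a=O(1/p)$ and $r_j\ge a-o(1/p)$. Consequently, up to errors $o(1/p)$:

- the initial height is at least $\Delta_j+r_j-a\ge\Delta_j$;
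- the final height is at most $r_j+a\le2r_j$.

If the next interval is also good, comparing the two bounds at their common endpoint gives $2r_j\ge\Delta_{j+1}-o(1/p)$. In any case, $r_j\ge-o(1/p)$.

For a good interval, let $g_j$ be the integral of $\sqrt{\eta_e}$ over its energy range. For every other index, including $0$ and $p+1$, put $g_j:=0$. We have shown that a good interval $I_j$ satisfies

$$
\int_{I_j}\frac{\eta_e}{\eta}h\,ds=(1+o(1))\,\mu\eta_e\Delta_j\bar h_j\ge\frac\mu2\big[g_j(g_j+g_{j+1})-o(p^{-2})\big].
$$

Moreover,

$$
\frac12\sum_{j=1}^pg_j(g_j+g_{j+1})=\frac14\sum_{j=0}^p(g_j+g_{j+1})^2\ge\frac1{p+1}\Big(\sum_jg_j\Big)^2 .
$$

Hence (3.8) gives

$$
\liminf\frac{pX}{\mu}\ge\Big(\int_{e_-}^{e_+}\sqrt{\eta_e}\,de-\frac CK\Big)^2 .
$$

Let $K\to\infty$, and then let $e_-\downarrow\bar e$ and $e_+\uparrow1/2$. □

Our last result shows that the existence hypothesis in Theorem 5.4 of [8] fails for sufficiently efficient gliders.

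**Theorem 5.5.** *There is a number $\mu_0$, depending only on $d$ and $\bar u$, such that Problem P has no optimal control when $\mu\ge\mu_0$.*

*Proof.* Suppose that optimal controls exist along a sequence with $\mu\to\infty$, the launch data being arbitrary. For these controls, $X\le C$. By Lemma 5.2, $\Omega$ contains a closed interval of unit length on which $\int\delta\,ds=O(\epsilon)$. Identify it with $[0,1]$. It lies strictly inside the flight, so $h>0$ on it.

Since $h$ is Lipschitz, $h\to0$ uniformly on this interval. Then $w$ is bounded away from zero, so $\gamma$ is uniformly Lipschitz and tends uniformly to $0$ modulo $2\pi$. Along a subsequence, $E\to e\in[e_-,e_+]$ uniformly and $u\to U:=U(e)$ in $L^2$.

Put $z:=\mu(E(0)-E)$, and allow the length $\lambda$ of this part of the flight to vary. On $[0,1]$, the equations are

$$
(x,h,\gamma,z)'=\lambda\Big(\cos\gamma,\ \sin\gamma,\ u-\frac{\cos\gamma}{2w},\ 2w\,d(u)\Big),\qquad w=E(0)-\epsilon z-h .
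$$

For $\alpha\in\mathbb R^3$, let

$$
\zeta:=\alpha_1s^2+\alpha_2s^3+\alpha_3s^2(1-s)^2.
$$

Add $\zeta''+\zeta/(2e^2)$ to the control on the set where $|u|\le(U+\bar u)/2$. The result is admissible for small $\alpha$, and the complement of this set has measure tending to zero.

The endpoint $(x,h,\gamma,z)(1)$ is a $C^1$ function of $(\lambda,\alpha)$. The coefficients of its variational equations at $(\lambda,\alpha)=(1,0)$ converge in $L^1$. Its Jacobian therefore converges to the one for level flight with $\epsilon=0$.

In that limit, $\lambda$ changes $x$ at unit rate and leaves $h$ and $\gamma$ unchanged. The variations of $(x,h,\gamma)$ due to $\alpha$ are $(0,\zeta,\zeta')$. So $\alpha_1$ and $\alpha_2$ move the final pair $(h,\gamma)$ in independent directions. The parameter $\alpha_3$ changes only the final value of $z$, at the rate

$$
2\big(Ud'(U)-d(U)\big)\int_0^1s^2(1-s)^2\,ds>0 .
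$$

The Jacobian is thus nonsingular for large $\mu$.

By the inverse function theorem, an arbitrarily small perturbation increases the final $x$ while preserving the final $h$, $\gamma$ and $E$. A sufficiently small one keeps $h>0$. Continuing with the rest of the original control gives a longer range, which is a contradiction. □

## 6 Application to a Parabolic Drag Polar

The glider in [8] has lift coefficient $K_L\alpha$ and drag coefficient $K_{D0}+K_{D2}\alpha^2$, where $\alpha$ is the angle of attack. Put

$$
\alpha_*:=\sqrt{K_{D0}/K_{D2}},\qquad u:=\alpha/\alpha_*,\qquad L_*:=(K_L\alpha_*)^{-1}.
$$

Measuring length in units of $L_*$ and speed in units of $\sqrt{gL_*}$ gives (2.1), with

$$
d(u)=\frac{1+u^2}2,\qquad \mu=\frac{K_L}{2\sqrt{K_{D0}K_{D2}}}.
$$

Here $k=1$, $\eta(e)=4e/(1+4e^2)$, and $\Theta(\phi)=4\sqrt2\,(1-\cos(\phi/2))$ for $0\le\phi\le\pi/2$. This yields (1.1) and

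$$
\Gamma=\int_{1/\bar u}^1\frac{\sqrt{1-t^2}}{1+t^2}\,dt .
$$

The data of [8] give $L_*\approx1785$ m, $\mu\approx8.52$, $v_0\approx2.80$, $\gamma_0=1.5$ and $h_0=0$, so Assumption 2.2 holds. Formula (1.1) becomes approximately

$$
47.8-7.6\ln(1+\bar u^{-2})\ \text{km}.
$$

The best range reported in [8] is $46.093$ km, with control bounds that are not specified there. This comparison is only an illustration. We have not evaluated $C$ or $\mu_0$, so we claim neither a numerical error bound nor nonexistence for this particular instance.

## 7 Conclusion

Under Assumptions 2.1 and 2.2, we have determined the global maximum range up to an error that is independent of the lift-to-drag ratio and the launch data. We have also found the exact leading loss of control parameterization when $1\ll p\ll\mu$. This loss comes from the final skim along the ground, which also prevents an optimal control from existing when $\mu$ is large. Numerical values of the constants, the rate as $p\to\infty$ with $\mu$ fixed, and the case of a stratified atmosphere are not settled here.
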